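# A Short Proof that a Minimum Precision Level Improves Estimation from Privacy-Sensitive Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** When individuals perturb their data before sharing it, the accuracy of the resulting estimate is a public good. Chessa, Grossklags and Loiseau showed that an analyst can obtain more of this good, without payments, by refusing data below a minimum precision.

We give a three-step proof of their theorem that treats homogeneous and heterogeneous agents together. It rests on one scalar equation and one observation: if nobody wants to withdraw from a profile of contributions, then nobody wants to withdraw from a smaller profile. The original ordering assumption on privacy costs is not needed. The original statements also assert that soliciting everybody is optimal and that the equilibrium is unique. We show by example that the first assertion is false and that the second fails unless it is restricted to full participation. We prove corrected forms of both.

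## I. Introduction

### A. Background

A person who supplies data to a study bears the privacy loss alone, while everybody benefits from the findings. If she may add noise to her data, she will do so with no regard for the accuracy that others lose.

Chessa, Grossklags and Loiseau [1] proposed a simple remedy. The analyst announces a minimum precision level, and each individual either meets it or stays out. Their main theorem says that a suitable level keeps everybody in the study and strictly reduces the variance of the estimate. It appears in [1] as Theorem 3 for homogeneous agents and as Theorem 6 for heterogeneous agents. The underlying equilibria are constructed in Theorems 1, 2, 4 and 5.

### B. Problem Statement and Approach

Our aim is to derive this result directly from the model. The argument in [1] treats the two populations separately. It uses a potential function and its KKT conditions, fixed point problems, a comparison theorem of Milgrom and Roberts [2], a classification of boundary minima, and results on the entry of a new agent. Some of these tools serve the two assertions that turn out to fail. Our proof needs none of them.

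We use the fact that an agent's marginal cost is non-decreasing in every agent's precision. We first forbid withdrawal, which reduces the equilibrium conditions to one equation for the total precision. That equation shows that a binding minimum raises the total. It also shows that nobody contributes more than the larger of the minimum and her original contribution. Finally, we allow withdrawal again. The net cost of participating, per unit contributed, is an average of marginal costs, so participation need only be checked at this explicit upper bound.

### C. Contributions

We prove the strict improvement, together with the existence and uniqueness of the equilibrium with full participation, under weaker hypotheses than [1]. For homogeneous agents we obtain the same threshold as [1] and prove that it is optimal for a given group of participants. We invoke nothing beyond elementary calculus.

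Two assertions of [1] cannot be proved as written, because they are false (Proposition 1).

- Theorem 3 of [1] also says that the variance is smallest when all agents are solicited. A smaller group can do better. We give the correct optimum.
- The uniqueness in Theorems 2 and 5 of [1] must be understood among equilibria in which every solicited agent participates. Other equilibria can exist at every binding level, and they need not improve the estimate.

### D. Roadmap

Section II discusses earlier work and Section III recalls the model. Sections IV and V state the results for homogeneous and heterogeneous agents, and Section VI concludes. The proofs are in the Appendix, whose first subsection contains the whole main argument.

## II. Related Work

The model of [1] specializes the regression game of Ioannidis and Loiseau [3] to the estimation of a mean. The mechanism, the improvement theorem and the homogeneous threshold are due to [1] and its preliminary version [4]. So are two ideas that we keep: solving the game without withdrawal first, and using the fact that agents strictly prefer to participate at the unrestricted equilibrium.

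Our first two steps use a standard device for aggregative games, which expresses each action as a function of the total. It goes back to work on oligopoly [5], [6], and Cornes and Hartley [7] developed it for public goods as the *replacement function*. See [8] for general comparative statics in such games. What we add is the third step, which compares the equilibrium with an explicit profile.

Chessa and Loiseau later studied minimum contributions in a general public good economy [9], [10], the closest follow-up to [1]. As we recall it, that work selects among equilibria by maximizing the potential, so we claim no novelty for the possibility of multiple equilibria. We have not been able to examine its proofs, and our detailed comparison is with [1].

Restrictions on donors' choices are also analyzed in [11], [12]. Bassily et al. [13] study a centrally chosen noise level in a model where only participants benefit from the estimate.

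## III. The Model

We recall the model of [1], with slightly weaker assumptions.

### A. Precisions and Costs

Let $N=\{1,\dots,n\}$ be the set of agents. Each holds an independent observation with a common unknown mean and variance $\sigma^2>0$. Write $b=1/\sigma^2$. By adding noise, agent $i$ chooses the *precision* (inverse variance) $\lambda_i\in[0,b]$ of her report, where $\lambda_i=0$ means that she stays out. With $\Lambda=\sum_j\lambda_j$, the precision-weighted average of the reports has variance $\sigma_M^2(\boldsymbol\lambda)=1/\Lambda$. Agent $i$ minimizes

$$J_i(\boldsymbol\lambda)=c_i(\lambda_i)+F(1/\Lambda),$$

with $J_i=+\infty$ if $\Lambda=0$.

**Assumption 1.** Each privacy cost $c_i:[0,b]\to\mathbb R_+$ is continuously differentiable and strictly convex, with $c_i(0)=c_i'(0)=0$.

**Assumption 2.** The estimation cost $F:[\sigma^2/n,\infty)\to\mathbb R_+$ is continuously differentiable, convex and strictly increasing.

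The assumptions of [1] imply these, since a non-decreasing, strictly convex function is strictly increasing.

### B. The Game $\Gamma(S,\eta)$

The analyst solicits a non-empty set $S\subseteq N$ of $s$ agents and sets a level $\eta\in[0,b]$. In the game $\Gamma(S,\eta)$, each $i\in S$ chooses $\lambda_i\in\{0\}\cup[\eta,b]$. Thus $\Gamma(S,0)$ is the unrestricted game.

An *equilibrium* is a Nash equilibrium in pure strategies. It is *full* if $\lambda_i>0$ for all $i\in S$. A profile $\boldsymbol\lambda\in(0,b]^S$ is *voluntary* if nobody gains by withdrawing, that is, if

$$J_i(\boldsymbol\lambda)\le J_i(0,\boldsymbol\lambda_{-i})\quad\text{for all } i\in S.$$

We compare profiles coordinatewise, and write $\eta\vee\boldsymbol\lambda$ for the profile with coordinates $\max\{\eta,\lambda_i\}$.

## IV. The Homogeneous Agent Case

In this section all agents have the same privacy cost $c$.

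### A. The Optimal Minimum Precision Level

Set $\eta^*(1)=b$. For $2\le s\le n$, let $\eta^*(s)$ be the largest $\eta\in(0,b]$ such that

$$c(\eta)\le F\Big(\frac1{(s-1)\eta}\Big)-F\Big(\frac1{s\eta}\Big). \tag{1}$$

This is the threshold of [1]. Its existence is part of the next theorem.

**Theorem 1.** *Let $S\subseteq N$ have $s\ge1$ elements.*

*(i) The game $\Gamma(S,0)$ has a unique equilibrium, in which all agents choose the same precision $\lambda^*(s)>0$. The game $\Gamma(S,\eta)$ has a full equilibrium if and only if $\eta\le\eta^*(s)$. It then has exactly one, in which all agents choose $\max\{\eta,\lambda^*(s)\}$.*

*(ii) The variance at the full equilibrium is smallest for $\eta=\eta^*(s)$, where it equals $1/(s\eta^*(s))$. If $\lambda^*(s)<b$, the improvement is strict:*

$$\frac1{s\,\eta^*(s)}<\frac1{s\,\lambda^*(s)}.$$

*(iii) Over all solicited sets, all levels and all equilibria, the smallest variance is*

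$$\min_{1\le q\le n}\ \frac1{q\,\eta^*(q)}.$$

For $S=N$, part (ii) is the inequality of [1, Theorem 3]. The condition $\lambda^*(s)<b$, also imposed in [1], says only that there is some noise to remove. By part (iii), the pair $(N,\eta^*(n))$ is optimal exactly when $q=n$ maximizes $q\eta^*(q)$.

### B. Why the Statement Needs Correction

The following example satisfies the assumptions of [1].

**Proposition 1.** *Let $n=3$, $\sigma^2=1$, $c(\lambda)=\lambda^2$ and $F(v)=v^8/4$. Then $\lambda^*(s)=s^{-9/10}$, and:*

*(i) $2\eta^*(2)>3\eta^*(3)$.*

*(ii) For $S=\{1,2\}$ and every $\eta\in[\lambda^*(2),1]$, the profile $(1,0)$ is an equilibrium of $\Gamma(S,\eta)$. Its variance exceeds that of the equilibrium of $\Gamma(S,0)$.*

In part (i), soliciting two agents gives a variance of about $0.575$, while soliciting all three gives about $0.669$. A withdrawal does more damage in a small group, so each member can be asked for much more. Part (ii) shows that both uniqueness and improvement must refer to the full equilibrium.

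### C. The Special Case with Monomial Privacy Costs and Linear Estimation Cost

For the costs used as an illustration in [1], soliciting everybody is optimal up to one exception.

**Corollary 1.** *Let $c(\lambda)=a\lambda^k$ with $a>0$ and $k\ge2$, let $F(v)=v$, and let $n\ge2$. The full equilibrium of $\Gamma(N,\eta^*(n))$ attains the minimum in Theorem 1(iii) if and only if $n\eta^*(n)\ge b$. This holds for all sufficiently large $n$.*

The exception arises because a lone agent never withdraws, and can therefore be held to precision $b$.

## V. The Heterogeneous Agent Case

We now allow arbitrary privacy costs satisfying Assumption 1. The following is the general form of the main theorem.

**Theorem 2.** *Let $S\subseteq N$ be non-empty.*

*(i) The game $\Gamma(S,0)$ has a unique equilibrium $\boldsymbol\lambda^*$, and $m=\min_{i\in S}\lambda_i^*$ is positive. If $c_i'\le c_j'$ on $[0,b]$, then $\lambda_i^*\ge\lambda_j^*$.*

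*(ii) Each game $\Gamma(S,\eta)$ has at most one full equilibrium, denoted $\boldsymbol\lambda^*(S,\eta)$. It has one for every $\eta\in[0,\eta^*(S)]$, where*

$$\eta^*(S)=\max\{\eta\in[0,b]:\ \eta\vee\boldsymbol\lambda^*\text{ is voluntary}\}. \tag{2}$$

*Moreover $\eta^*(S)\ge m$, with strict inequality if $m<b$.*

*(iii) For $\eta\le m$, the full equilibrium is $\boldsymbol\lambda^*$. Across the levels $\eta\ge m$ at which a full equilibrium exists, its variance is strictly decreasing in $\eta$. In particular, if $m<b$, then*

$$\sigma_M^2\big(\boldsymbol\lambda^*(S,\eta^*(S))\big)<\sigma_M^2(\boldsymbol\lambda^*).$$

Theorem 2 contains Theorems 4–6 of [1], with uniqueness understood as above, and does not require $c_1'\le\dots\le c_n'$. The lower bound written $\lambda^*(S)$ in [1, Theorem 5] is our $m$, as the proof there shows.

Theorem 6 of [1] allows any threshold with the properties in its Theorem 5. Part (iii) covers them all, since it applies to every level above $m$ that admits a full equilibrium. Appendix E checks that this includes the particular level suggested in [1], which may differ from (2).

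## VI. Concluding Remarks

A binding minimum raises the total precision, and participation can be certified on the explicit profile $\eta\vee\boldsymbol\lambda^*$. Both facts follow from the monotonicity of marginal costs. The analyst can therefore find an improving level from the unrestricted equilibrium alone, without solving any modified game.

The level (2) is the largest one compatible with full participation when agents are homogeneous. We do not claim this for heterogeneous agents, and we do not address the conjecture of [1] about the largest such level.

## References

[1] M. Chessa, J. Grossklags, and P. Loiseau, "A game-theoretic study on non-monetary incentives in data analytics projects with privacy implications," arXiv:1505.02414, 2015.

[2] P. Milgrom and J. Roberts, "Comparing equilibria," *American Economic Review*, vol. 84, pp. 441–459, 1994.

[3] S. Ioannidis and P. Loiseau, "Linear regression as a non-cooperative game," in *Web and Internet Economics*, LNCS 8289, 2013, pp. 277–290.

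[4] M. Chessa, J. Grossklags, and P. Loiseau, "A short paper on incentives to share private information for population estimates," in *Financial Cryptography and Data Security*, 2015.

[5] R. Selten, *Preispolitik der Mehrproduktenunternehmung in der statischen Theorie*. Springer, 1970.

[6] F. Szidarovszky and S. Yakowitz, "A new proof of the existence and uniqueness of the Cournot equilibrium," *International Economic Review*, vol. 18, pp. 787–789, 1977.

[7] R. Cornes and R. Hartley, "Aggregative public good games," *Journal of Public Economic Theory*, vol. 9, pp. 201–219, 2007.

[8] D. Acemoglu and M. K. Jensen, "Aggregate comparative statics," *Games and Economic Behavior*, vol. 81, pp. 27–49, 2013.

[9] M. Chessa and P. Loiseau, "On non-monetary incentives for the provision of public goods," GREDEG Working Paper 2017-24, 2017.

[10] M. Chessa and P. Loiseau, "Enhancing voluntary contributions in a public goods economy via a minimum individual contribution level," *Public Choice*, vol. 201, pp. 237–261, 2024.

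[11] S. Barbieri and D. A. Malueg, "Increasing fundraising success by decreasing donor choice," working paper, 2011.

[12] E. J. Cartwright and Z. Mirza, "Charitable giving when donors are constrained to give a minimum amount," *Oxford Economic Papers*, vol. 73, pp. 295–316, 2021.

[13] R. Bassily, K. Donahue, D. Sen, A. Zhao, and J. Ziani, "Data sharing with endogenous choices over differential privacy levels," arXiv:2602.09357, 2026.

## Appendix

### A. Proof of Theorem 2

For $0<t\le nb$, let $p(t)=F'(1/t)/t^2$. By Assumption 2, $p$ is continuous and non-increasing, is positive for $t<nb$, and tends to $+\infty$ as $t\to0$. The marginal cost of agent $i$ is

$$M_i(\boldsymbol\lambda)=\frac{\partial J_i}{\partial\lambda_i}=c_i'(\lambda_i)-p(\Lambda).$$

It is non-decreasing in every coordinate and strictly increasing in $\lambda_i$. In particular, $J_i$ is strictly convex in $\lambda_i$.

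**Step 1: The game without withdrawal.** Restrict all agents to $[\eta,b]$. The zero profile is never an equilibrium, as its cost is infinite. For $t\in(0,nb]$, the strictly convex function $x\mapsto c_i(x)-p(t)x$ is minimized on $[0,b]$ at

$$r_i(t)=(c_i')^{-1}\big(\min\{p(t),c_i'(b)\}\big),$$

and hence on $[\eta,b]$ at $\max\{\eta,r_i(t)\}$. If $\boldsymbol\lambda$ has total $t$, this function and $J_i(\cdot,\boldsymbol\lambda_{-i})$ have the same derivative at $\lambda_i$. By convexity, $\lambda_i$ minimizes one on $[\eta,b]$ exactly when it minimizes the other. The equilibria are therefore the solutions of

$$\lambda_i=\max\{\eta,r_i(t)\}\quad(i\in S),\qquad t=\sum_{i\in S}\max\{\eta,r_i(t)\}. \tag{3}$$

The sum is continuous and non-increasing in $t$, and it equals $sb$ for small $t$. So the last equation has exactly one solution $t_\eta\in(0,sb]$, and there is exactly one equilibrium $\boldsymbol\lambda^\eta$. Its coordinates are positive: if $t_\eta<nb$ then every $r_i(t_\eta)>0$, and otherwise they all equal $b$.

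Taking $\eta=0$ proves (i), with $\boldsymbol\lambda^*=\boldsymbol\lambda^0$, since $c_i'\le c_j'$ implies $r_i\ge r_j$.

**Step 2: Raising the level.** Let $\eta<\eta'$. If $t_{\eta'}\le t_\eta$, then (3) gives $\boldsymbol\lambda^{\eta'}\ge\boldsymbol\lambda^\eta$, and comparing totals forces equality. Hence raising the level either leaves the profile unchanged or strictly raises the total.

In particular $t_\eta\ge t_0$, so $r_i(t_\eta)\le\lambda_i^*$ and

$$\eta\le\lambda_i^\eta\le\max\{\eta,\lambda_i^*\}\quad(i\in S). \tag{4}$$

For $\eta\le m$, (4) and $t_\eta\ge t_0$ give $\boldsymbol\lambda^\eta=\boldsymbol\lambda^*$. For $\eta\ge m$, (4) gives $\min_i\lambda_i^\eta=\eta$, so these profiles are all different. The variance $1/t_\eta$ is thus strictly decreasing on $[m,b]$.

**Step 3: Allowing withdrawal.** The only additional deviation in $\Gamma(S,\eta)$ is to $0$. So $\boldsymbol\lambda^\eta$ is the only candidate for a full equilibrium, and it is one if and only if it is voluntary.

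If $s=1$, withdrawal has infinite cost, so every positive profile is voluntary and $\eta^*(S)=b$. If $s\ge2$, then for $\boldsymbol\lambda\in(0,b]^S$,

$$\frac{J_i(\boldsymbol\lambda)-J_i(0,\boldsymbol\lambda_{-i})}{\lambda_i}=\int_0^1M_i(u\lambda_i,\boldsymbol\lambda_{-i})\,du. \tag{5}$$

The left side is continuous in $\boldsymbol\lambda$, and the right side is non-decreasing in every coordinate. Consequently, *any positive profile below a voluntary profile is voluntary.*

At $\boldsymbol\lambda^*=m\vee\boldsymbol\lambda^*$, the quantity (5) is strictly negative for every $i$, because $\lambda_i^*>0$ is the unique best reply. The set in (2) is therefore a closed interval $[0,\eta^*(S)]$ that contains $m$ and extends beyond $m$ if $m<b$. For $\eta$ in this interval, (4) gives $\boldsymbol\lambda^\eta\le\eta\vee\boldsymbol\lambda^*$, so $\boldsymbol\lambda^\eta$ is voluntary. This proves (ii), and (iii) follows from Step 2. ∎

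### B. Proof of Theorem 1

By Theorem 2(i), all coordinates of $\boldsymbol\lambda^*$ equal $m=\lambda^*(s)$. Step 2 then gives $\boldsymbol\lambda^\eta=\eta\vee\boldsymbol\lambda^*$ for every $\eta$. By Step 3, this is a full equilibrium exactly when $\eta\le\eta^*(S)$. For $s\ge2$ and $\eta\ge m$, it is voluntary exactly when (1) holds. Since $\eta^*(S)\ge m$, we get $\eta^*(S)=\eta^*(s)$. For $s=1$, both equal $b$. This proves (i), and (ii) follows from Theorem 2(iii).

For (iii), take any equilibrium of any $\Gamma(S,\eta)$. Its participants form a set $Q$ of size $q\ge1$, and their choices form a full equilibrium of $\Gamma(Q,\eta)$. By (ii), the variance is at least $1/(q\eta^*(q))$, and each of these bounds is attained. ∎

### C. Proof of Proposition 1

Here $b=1$ and $p(t)=2t^{-9}$. Solving $2\lambda=2(s\lambda)^{-9}$ gives $\lambda^*(s)=s^{-9/10}$. For $s\ge2$, condition (1) gives

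$$\eta^*(s)^{10}=\tfrac14\big((s-1)^{-8}-s^{-8}\big).$$

Hence $(2\eta^*(2))^{10}=255$, whereas $(3\eta^*(3))^{10}=56745/1024<56$. This proves (i).

For (ii), consider the profile $(1,0)$. Agent 1 plays her unrestricted best reply $\lambda^*(1)=1$. Agent 2 has cost $F(1)=1/4$. Any positive precision available to her is at least $2^{-9/10}>1/2$, so its privacy cost alone exceeds $1/4$. Thus $(1,0)$ is an equilibrium. Its variance is $1$, while the equilibrium of $\Gamma(S,0)$ has variance $2^{-1/10}$. ∎

### D. Proof of Corollary 1

For $q\ge2$, condition (1) gives

$$q\,\eta^*(q)=\min\Big\{qb,\ \Big(\frac{q^k}{a(q-1)}\Big)^{1/(k+1)}\Big\}.$$

The logarithmic derivative of $q^k/(q-1)$ is $k/q-1/(q-1)$, which is non-negative for $q,k\ge2$. So $q\eta^*(q)$ is non-decreasing for $q\ge2$, and it tends to infinity. In Theorem 1(iii), it remains only to compare $n\eta^*(n)$ with $\eta^*(1)=b$. ∎

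### E. The Level Suggested in [1] for Heterogeneous Agents

Let $S=N$ with $n\ge2$, and suppose $c_1'\le\dots\le c_n'$. The equation displayed after [1, Theorem 5] asks for a level $\eta$ at which agent $n$ is indifferent between $\lambda_n^\eta$ and $0$. We check that Theorem 2(iii) applies to any such level.

An agent with $\lambda_i^\eta=r_i(t_\eta)$ plays her unique best reply on $[0,b]$, so she strictly prefers to participate. By (3), all other agents choose $\eta$, and the indifferent agent $n$ is among them. Their withdrawals would each increase the estimation cost by the same amount, and $c_i(\eta)\le c_n(\eta)$, so none of them gains by withdrawing. Thus $\boldsymbol\lambda^\eta$ is a full equilibrium. Finally, $\eta>m$, because nobody is indifferent at $\boldsymbol\lambda^*$. ∎
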